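\documentclass[reprint,aps,pra]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\HS}{\Delta^{\mathrm{HS}}}
\newcommand{\Nall}{N_{\mathrm{all}}}
\newcommand{\NP}{N_{\mathrm{Pauli}}}

\begin{document}
\title{The cost of detection loss in precision-guaranteed quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When each of $k$ qubits is detected with efficiency $\eta$, only a fraction $\eta^{k}$ of the trials in a tomographic experiment are complete, and the others are usually discarded.
We ask how many trials are needed if none is discarded.
For a fixed Hilbert-Schmidt error threshold and an arbitrary unknown state, we prove that the optimal number over all single-copy measurements is $\max\{4/(1+\eta),1/\eta\}^{k}$, up to a polynomial in $k$.
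Every method based on post-selection needs at least $(2/\eta)^{k}$ trials, which is exponentially more for all $\eta<1$.
There is a transition at $\eta=1/3$, below which the state is determined by the time polynomially many complete trials have occurred.
For $\eta\ge 7/8$ we prove that ordinary Pauli measurements with inefficient detectors attain the optimum, and for $\eta<3/5$ that they do not.
The upper bounds come from a new estimator, which is always physical and has a guaranteed confidence level for finite data.
\end{abstract}
\maketitle

\section{Introduction}

Much of experimental physics rests on the counting of coincidences, and every real detector misses some events.
The missed events can change what an experiment is able to establish.
A well-known example is the Bell test, whose simplest version becomes conclusive only when the detection efficiency exceeds $2/3$ \cite{Eberhard}.
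It is therefore useful to know exactly how the power of an experiment depends on this efficiency.

In quantum information the dependence is severe, because many detectors must work at once.
Suppose that we verify the preparation of a $k$-qubit state by tomography, and that each qubit is detected with probability $\eta$.
The usual practice is post-selection, which keeps only the complete trials and so multiplies the required number of preparations by $\eta^{-k}$.
An incomplete trial measures a reduced state.
It might seem useless in the worst case, since a single lost qubit erases the phase of a Greenberger-Horne-Zeilinger (GHZ) state.
That phase, however, is only one of exponentially many unknown parameters.
This raises the question of whether incomplete trials reduce the cost of a guarantee that must hold for every state.

Several rigorous guarantees are available.
In \cite{STM}, Sugiyama, Turner, and Murao introduced the extended norm-minimization (ENM) estimator and computed a confidence level for Pauli measurements with efficiency $\eta$.
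At a fixed Hilbert-Schmidt error threshold their formula requires about $(6/\eta^{2})^{k}$ trials.
Later improvements concern perfect detectors.
In \cite{GKKT}, the same estimator was shown to need about $3^{k}$ trials with Pauli measurements and $2^{k}$ with suitable entangled measurements.
In \cite{Grewal}, the rate $2^{k}$ was reached for pure states with a specially designed list of Pauli settings.
For the trace distance, nearly matching bounds are known for Pauli measurements on general states \cite{ADLY}, and matching bounds for unrestricted measurements at every rank \cite{NZ}.
Applied to lossy detectors by post-selection, all of these results pay the factor $\eta^{-k}$.
In \cite{WL}, incomplete events were included in Bayesian estimation for two-photon experiments, but the scaling with $k$ was not the subject.
In \cite{CGK}, the effect of local noise was analyzed for purity testing and shadow tomography, which are different tasks.
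To our knowledge, the least possible cost of detection loss in state tomography has not been considered.

Here we determine this cost.
We construct an estimator that combines the data from exponentially many loss patterns, and we prove a matching lower bound for all adaptive single-copy measurements.
The optimal growth rate per qubit is $\max\{4/(1+\eta),1/\eta\}$.
We then show that, for $\eta\ge7/8$, the inefficient Pauli detectors considered in \cite{STM} already attain this rate.

\section{Preliminaries}

Let $d=2^{k}$, and let $\rho$ be an unknown $k$-qubit density matrix.
We write $\rho_{A}$ for its reduction to a set $A$ of qubits, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{2}$ for the Frobenius norm.
The loss function is $\HS(\rho',\rho):=\|\rho'-\rho\|_{2}/\sqrt2$.

A trial uses one copy of $\rho$.
Each qubit is lost independently with probability $1-\eta$, where $0<\eta\le1$ is known.
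The set $L$ of lost qubits is recorded, and its complement $\bar L$ is measured.
The probability of $|L|=m$ is
\begin{equation}
p_{m}:=\binom{k}{m}\eta^{k-m}(1-\eta)^{m}.
\end{equation}
A \emph{single-copy scheme} applies to $\bar L$ any positive operator-valued measure (POVM) with finitely many outcomes.
The POVM may depend on $L$, on earlier data, and on private randomness.

We use two particular schemes.
In the \emph{Pauli scheme}, a setting $a\in\{1,2,3\}$ is drawn uniformly and independently for each qubit in each trial.
The qubit is thus measured with the POVM
\begin{equation}
\Bigl\{\tfrac{\eta}{2}(I+\sigma_{a}),\ \tfrac{\eta}{2}(I-\sigma_{a}),\ (1-\eta)I\Bigr\}
\end{equation}
of \cite{STM}.
We randomize the settings because we may use fewer than $3^{k}$ trials.
If qubit $i$ is found in the eigenvector $|y_{i}\rangle$, we put $\hat\rho_{i}:=3|y_{i}\rangle\langle y_{i}|-I$, and $\hat\rho_{A}:=\bigotimes_{i\in A}\hat\rho_{i}$ for $A\subseteq\bar L$.
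Given $L$, the expectation of $\hat\rho_{A}$ is $\rho_{A}$.

In the \emph{Clifford scheme}, $\bar L$ is measured in a uniformly random Clifford basis.
This requires the loss to be heralded before the measurement.
For the observed vector $|v\rangle$ we put $\hat\rho_{\bar L}:=(2^{|\bar L|}+1)|v\rangle\langle v|-I$.
Given $L$, its expectation is $\rho_{\bar L}$, and the variance of $\Tr[O\hat\rho_{\bar L}]$ is at most $3\|O\|_{2}^{2}$ for Hermitian $O$ \cite{HKP}.
Splitting into Hermitian and anti-Hermitian parts gives
\begin{equation}
\E\,|\Tr[O\hat\rho_{\bar L}]|^{2}\le4\|O\|_{2}^{2}\label{eq:cliff}
\end{equation}
for every matrix $O$.
In both schemes we write $\hat\rho$ for $\hat\rho_{\bar L}$ when $L=\emptyset$.

Let $\Nall$ be the least number of trials with which some single-copy scheme and some estimator achieve $\HS\le\delta$, with probability at least $0.999$, for every $\rho$.
Let $\NP$ be the same number for the Pauli scheme.
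The letter $c$ denotes positive absolute constants, and $A\lesssim B$ means $A\le ck^{c}B$.
We define
\begin{equation}
C:=\frac{4}{1+\eta},\qquad \Lambda:=\max\Bigl\{C,\frac1\eta\Bigr\}.
\end{equation}

\section{Results}

A reduced state does not determine $\rho$, but it does give an upper bound on $\rho$ as a matrix.
We use such bounds to exclude directions in Hilbert space.
Complete trials are then needed only for what remains.
For an error threshold $0<\delta\le1$, we fix
\begin{gather}
\kappa:=\frac1{k+2},\quad T:=22(k+2)^{4},\quad \zeta:=\frac1{16T},\notag\\
s:=\frac{\delta^{2}}{8T},\quad \epsilon:=\frac{\zeta\kappa s}{10}.\label{eq:const}
\end{gather}
Note that $1/\epsilon\lesssim\delta^{-2}$.

Let $P$ be a projector of rank $D\ge1$.
A \emph{probe for $P$ of cost $R$} consists of two matrices.
The first is a known matrix $Q$ with $0\le Q\le I$ and $\Tr[PQ]\ge\kappa D$.
The second is a Hermitian matrix $F=PFP$, computed from one trial and private randomness.
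For every $\rho$ they must satisfy
\begin{enumerate}
\item[(P1)] $\E F\ge PQ\rho QP$,
\item[(P2)] $\Tr\E F\le\epsilon D$,
\item[(P3)] $\Tr\E F^{2}\le RD$, and either $\|F\|\le R$ always or $\|\E F^{2}\|\le R$.
\end{enumerate}

Suppose that probes of cost $R\ge1$ are given for all projectors of rank greater than some $D_{*}\ge0$.
Put $\lambda:=\epsilon/R$ and divide the data into $T+1$ batches of
\begin{equation}
n:=\lceil R\epsilon^{-2}\ln(d/\zeta)\rceil
\end{equation}
trials.
Starting from $H=0$, we repeat the following round at most $T$ times.
\begin{enumerate}
\item For $\ell=1,\dots,k$, let $P_{\ell}$ be the spectral projector of $H$ for $[0,\ell)$, and let $D_{\ell}$ be its rank. If $D_{1}\le D_{*}$, stop.
\item Choose $\ell$ maximizing $e^{-\ell}D_{\ell}$. Evaluate the probe for $P=P_{\ell}$ on a fresh batch and form
\begin{equation}
\overline F:=\frac1n\sum_{i=1}^{n}(F_{i}+\lambda F_{i}^{2})+2\epsilon P .
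\end{equation}
\item Regard $\overline F$ as a matrix on the range of $P$, and let $\Pi\le P$ be its spectral projector for $(-\infty,s]$. Add $K:=Q\Pi Q$ to $H$.
\end{enumerate}
Now let $P=P_{1}$ for the final $H$.
On the last batch, put $G:=\eta^{-k}P\hat\rho P$ for complete trials and $G:=0$ for the others, and form
\begin{equation}
Y:=\frac1{n\lambda}\sum_{i=1}^{n}\varphi(\lambda G_{i}),
\end{equation}
where $\varphi(x):=\operatorname{sgn}(x)\ln(1+|x|+x^{2}/2)$.
Our estimate $\rho^{\mathrm{SE}}$ is the density matrix closest in $\|\cdot\|_{2}$ to the positive part of $Y-2\epsilon I$.
We call it the subspace-elimination (SE) estimator.
The rounds are classical post-processing and do not affect the measurements.

The update of $H$ follows the matrix multiplicative weights method \cite{TRW}, which was applied to tomography in \cite{BKF}.
The matrix $Y$ is the robust mean of Catoni and Minsker \cite{Catoni,Minsker}, and the final projection is that of the ENM estimator \cite{STM}.
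Our main task is to construct inexpensive probes from lossy data.
This leads to the following two theorems.

\begin{theorem}[Optimal cost of detection loss]\label{thm:all}
Let $0<\eta\le1$ and $0<\delta\le10^{-2}$. Then
\begin{equation}
c\,\Lambda^{k}\le\Nall\lesssim\Lambda^{k}\delta^{-6}.\label{eq:all}
\end{equation}
For $\eta>1/3$ there is $\beta(\eta)>0$ such that $\delta\ge2^{-\beta(\eta)k}$ implies
\begin{equation}
c\,C^{k}\delta^{-4}\le\Nall\lesssim C^{k}\delta^{-4}.\label{eq:allsharp}
\end{equation}
The upper bounds are attained by the Clifford scheme.
Any single-copy scheme that discards the incomplete trials needs at least $(2/\eta)^{k}$ trials.
This bound and the lower bound in Eq.~(\ref{eq:all}) hold even if $\rho$ is known to be pure.
\end{theorem}

\begin{theorem}[Inefficient Pauli detectors]\label{thm:pauli}
Let $2^{-k/500}\le\delta\le10^{-2}$. For $\eta\ge7/8$,
\begin{equation}
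c\,C^{k}\delta^{-4}\le\Nall\le\NP\lesssim C^{k}\delta^{-4}.\label{eq:pauli}
\end{equation}
For $\eta<7/8$,
\begin{equation}
c\max\Bigl\{C,\frac{3}{2\eta}\Bigr\}^{k}\le\NP\lesssim\Bigl(\frac{28}{15\eta}\Bigr)^{k}\delta^{-4}.\label{eq:paulilow}
\end{equation}
\end{theorem}

The full proofs are in the Appendix, and the ideas are as follows.
If $m$ qubits are lost, then $\rho\le2^{m}\rho_{\bar L}\otimes I_{L}$, and the right-hand side has trace $4^{m}$.
This bound excludes most of any subspace whose dimension $D$ is much larger than $4^{m}$.
With Clifford measurements, a bound of this kind can be estimated on the subspace from about $D2^{m}/p_{m}$ trials.
As $D$ decreases we need trials with fewer losses.
These are rarer, but we need fewer of them.
By convexity the most expensive stage is the first or the last, and these two stages give the two terms in $\Lambda$.

With Pauli measurements the variance depends strongly on the state and on the subspace.
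We place the lost qubits inside a random window and condition on the outcomes outside it.
An entropic uncertainty relation shows that the window inherits only a limited share of the entropy deficit $k-\log_{2}D$ of the subspace.
If that share is below one half, the decrease in dimension pays for the increase in variance.
Inside the window we average over all ways of ignoring about a third of the detected qubits.
This reduces the variance factor to the optimal value $2$ per lost qubit.
The lower bounds follow from a Fisher information calculation and from the GHZ example.

\section{Analysis}

Table~\ref{tab} compares the growth rates.
For $\eta\ge1/3$ the loss multiplies the lossless cost $2^{k}$ by
\begin{equation}
\Bigl(\frac{2}{1+\eta}\Bigr)^{k}\le\eta^{-k/2},
\end{equation}
which is at most the square root of the post-selection factor.
For $\eta\le1/3$ and fixed $\delta$, the expected number of complete trials in the whole experiment is polynomial in $k$.
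In this regime, reconstructing an arbitrary state costs only polynomially more than finding the sign of one GHZ state.

\begin{table}[t]
\caption{Growth rate per qubit of the number of trials at a fixed error threshold. The first two rows are earlier upper bounds. The third row is attained in \cite{GKKT} with entangled measurements, and in \cite{Grewal} with Pauli measurements for pure states.\label{tab}}
\begin{ruledtabular}
\begin{tabular}{lccc}
$\eta$ & $0.9$ & $0.5$ & $0.25$\\ \hline
Pauli, Ref.~\cite{STM} & 7.41 & 24 & 96\\
Pauli, Ref.~\cite{GKKT}, post-selected & 3.33 & 6 & 12\\
Best post-selected scheme & 2.22 & 4 & 8\\
Pauli scheme, Theorem~\ref{thm:pauli} & 2.11 & 3--3.74 & 6--7.47\\
Best scheme, Theorem~\ref{thm:all} & 2.11 & 2.67 & 4
\end{tabular}
\end{ruledtabular}
\end{table}

Since $28/15<2$, the Pauli scheme beats every post-selected single-copy scheme exponentially for all $\eta<1$.
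On the other hand, $3/(2\eta)>\Lambda$ for $\eta<3/5$.
The Pauli scheme is therefore optimal at high efficiency and exponentially suboptimal at low efficiency.

The results can also be written as confidence levels.
Under the conditions of Eq.~(\ref{eq:pauli}), repeating the SE estimator as in Lemma~\ref{lem:SE} on a total of $N$ trials gives $\HS\le\delta$ with probability at least
\begin{equation}
CL=1-2\exp\Bigl[-\frac{1}{ck^{c}}\Bigl(\frac{1+\eta}{4}\Bigr)^{k}\delta^{4}N\Bigr].
\end{equation}
This expression does not involve $\rho$.
As in \cite{STM}, the triangle inequality then bounds the distance between the prepared state and a target state.
If $\rho$ has rank at most $r$, the positive part of $\rho-\rho'$ has rank at most $r$ for any state $\rho'$.
The trace distance therefore satisfies $\HS\le\Delta^{\mathrm T}\le\sqrt{2r}\,\HS$.
Hence the growth rates in both theorems also hold in trace distance for states of bounded rank.

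Our results have three limitations.
The exact rate of the Pauli scheme for $\eta<7/8$ remains open.
Joint measurements on several copies are not covered.
Finally, the polynomial factors in our proofs are large, so the theorems describe scaling and do not improve the numerical guarantees of \cite{STM} for a few qubits.

\section{Summary}

We determined how detection loss changes the number of trials needed for single-copy tomography with a guaranteed Hilbert-Schmidt error.
The optimal rate per qubit is $4/(1+\eta)$ above $\eta=1/3$ and $1/\eta$ below it, whereas post-selection cannot improve on $2/\eta$.
For $\eta\ge7/8$, random Pauli settings reach the optimum, and the gain comes entirely from the analysis of events that are normally thrown away.

\appendix

\begin{center}
{\Large\bf Appendix}
\end{center}

Appendix~\ref{app:SE} shows that probes of cost $R$ give tomography with $\lesssim R\delta^{-4}$ trials.
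Appendix~\ref{app:all} constructs Clifford probes and proves the lower bounds.
Appendix~\ref{app:pauli} constructs Pauli probes.

\section{Precision of the SE estimator}\label{app:SE}

We need three lemmas.
The first is a standard form of the matrix Laplace transform bound.

\begin{lemma}[Tropp \cite{Tropp}]\label{lem:tropp}
Let $Z_{1},\dots,Z_{n}$ be independent copies of a bounded random Hermitian matrix $Z$ of dimension at most $d$, and suppose that $\E e^{Z}\le I+M$.
Then $\sum_{i}Z_{i}\le nM+\ln(d/\zeta)I$ with probability at least $1-\zeta$.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:tropp})
For fixed Hermitian $A$, Lieb's concavity theorem gives $\E\Tr e^{A+Z}\le\Tr e^{A+\ln\E e^{Z}}$ \cite{Tropp}.
We also have $\ln\E e^{Z}\le\E e^{Z}-I\le M$.
Iteration gives $\E\Tr\exp(\sum_{i}Z_{i}-nM)\le d$, and Markov's inequality completes the proof.
$\blacksquare$

The second lemma shows that one round penalizes a substantial part of the subspace and hardly penalizes $\rho$.

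\begin{lemma}\label{lem:round}
Conditionally on the earlier batches, the matrix $K$ of a round satisfies $0\le K\le I$ and, with probability at least $1-2\zeta$,
\begin{equation}
\Tr[K\rho^{2}]\le s,\qquad \Tr[PK]\ge\kappa^{2}D/4.\label{eq:round}
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:round})
The bounds $0\le K\le I$ are clear.
For real $x$,
\begin{equation}
e^{-x-x^{2}}\le1-x+x^{2}\,\mathbf 1[x>1/2].
\end{equation}
Indeed, $\ln(1-x)+x+x^{2}$ has derivative $x(1-2x)/(1-x)$, so its minimum on $x\le1/2$ is the value $0$ at $x=0$.
For $x>1/2$ the left side is below $3/4$ and the right side is above it.

We work on the range of $P$.
Since $\lambda R=\epsilon\le1/2$, either alternative in (P3) gives
\begin{equation}
\E e^{-\lambda F-\lambda^{2}F^{2}}\le I+\lambda(\epsilon I-\E F).
\end{equation}
We have $\ln(d/\zeta)\le n\lambda\epsilon$.
Lemma~\ref{lem:tropp} and (P1) therefore give, with probability at least $1-\zeta$,
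\begin{equation}
\overline F\ge\E F\ge PQ\rho QP\ge0.\label{eq:ucb}
\end{equation}

The average $\frac1n\sum_{i}\Tr F_{i}$ has mean in $[0,\epsilon D]$.
Its variance is at most $D\Tr\E F^{2}/n\le\epsilon^{2}D^{2}$.
Also $\lambda\Tr\E F^{2}\le\epsilon D$.
Thus $\E|\Tr\overline F|\le5\epsilon D$, and $\Tr\overline F\le5\epsilon D/\zeta=s\kappa D/2$ with probability at least $1-\zeta$.

Suppose that both events occur.
Then $P-\Pi$ has rank at most $\kappa D/2$, so $\Tr[\Pi Q]\ge\kappa D/2$.
Consequently
\begin{equation}
\Tr[PK]\ge\Tr[(\Pi Q\Pi)^{2}]\ge\frac{(\Tr[\Pi Q])^{2}}{D}\ge\frac{\kappa^{2}D}{4}.
\end{equation}
Finally, Eq.~(\ref{eq:ucb}) gives $\Tr[K\rho^{2}]\le\|\rho^{1/2}K\rho^{1/2}\|=\|\Pi Q\rho Q\Pi\|\le s$.
$\blacksquare$

The third lemma combines the rounds with the last batch.

\begin{lemma}\label{lem:SE}
Suppose that every projector of rank greater than $D_{*}$ has a probe of cost $R\ge1$.
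Suppose also that $\E|\Tr[O\hat\rho]|^{2}\le v\|O\|_{2}^{2}$ for all $O$ and $\rho$, conditionally on $L=\emptyset$, and that
\begin{equation}
vD_{*}\eta^{-k}\le R.\label{eq:last}
\end{equation}
Then $\HS(\rho^{\mathrm{SE}},\rho)\le\delta$ with probability at least $3/4$, using $\lesssim R\delta^{-4}$ trials.
For every integer $j\ge1$, the failure probability can be reduced to $e^{-j/8}$ with $\lesssim jR\delta^{-4}$ trials.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:SE})
Assume that Eq.~(\ref{eq:round}) holds in every executed round, and put $\Phi:=\Tr e^{-H}$.
In such a round $D_{\ell}\ge D_{1}>D_{*}$, so the probe exists.
Moreover $de^{-k}\le1\le D_{1}\le e^{1-\ell}D_{\ell}$, and hence
\begin{equation}
\Phi\le\sum_{i=1}^{k}e^{1-i}D_{i}+de^{-k}\le(k+1)e^{1-\ell}D_{\ell}.
\end{equation}
We use the Golden-Thompson inequality together with $e^{-K}\le I-K/2$ and $e^{-H}\ge e^{-\ell}P_{\ell}$.
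This gives
\begin{equation}
\Tr e^{-H-K}\le\Phi-\tfrac18e^{-\ell}\kappa^{2}D_{\ell}\le(1-\kappa^{3}/22)\Phi .
\end{equation}
After $T$ rounds we would have $\Phi\le de^{-k-2}<1/e$, which forces $D_{1}=0$.
The final projector $P=P_{1}$ thus has rank at most $D_{*}$.
Since $I-P\le H$,
\begin{equation}
\|\rho-P\rho P\|_{2}^{2}\le2\Tr[(I-P)\rho^{2}]\le2Ts=\delta^{2}/4.\label{eq:outside}
\end{equation}

In the last batch, $\E G=P\rho P$.
Let $\{|b\rangle\}$ be an orthonormal basis of the range of $P$, and let $|a\rangle$ be a unit vector in that range.
Then
\begin{equation}
\langle a|\E G^{2}|a\rangle=\eta^{-k}\sum_{b}\E\bigl[|\langle a|\hat\rho|b\rangle|^{2}\,\big|\,L=\emptyset\bigr]\le R .
\end{equation}
The inequalities $e^{\pm\varphi(x)}\le1\pm x+x^{2}/2$ and Lemma~\ref{lem:tropp} give $\|Y-P\rho P\|\le2\epsilon$ with probability at least $1-2\zeta$.
On this event, let $Y'$ be the positive part of $Y-2\epsilon I$.
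From $Y-2\epsilon I\le P\rho P$ we get $\Tr Y'\le1$.
From $Y\ge-2\epsilon I$ we get $\|Y'-Y\|\le2\epsilon$.
So $Y'-P\rho P$ has operator norm at most $4\epsilon$ and trace norm at most $2$, and
\begin{equation}
\|Y'-P\rho P\|_{2}^{2}\le8\epsilon\le\delta^{2}/4 .
\end{equation}
With Eq.~(\ref{eq:outside}) this gives $\|Y'-\rho\|_{2}\le\delta$.
Projection onto the convex set of density matrices does not increase the distance to $\rho$.
The total failure probability is at most $2\zeta(T+1)\le1/4$, and the number of trials is $(T+1)n\lesssim R\delta^{-4}$.

For the last claim, run the estimator on $j$ disjoint data sets.
By Hoeffding's inequality, more than half of the estimates lie within $\|\cdot\|_{2}$-distance $\delta$ of $\rho$, except with probability $e^{-j/8}$.
Choose a density matrix that lies within $\|\cdot\|_{2}$-distance $\delta$ of more than half of the estimates.
The two majorities intersect, so this matrix has $\HS$-error at most $\sqrt2\,\delta$.
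To obtain the threshold $\delta$, we use $\delta/2$ in place of $\delta$ in Eq.~(\ref{eq:const}), and require the hypotheses for the resulting $\epsilon$.
$\blacksquare$

In the rest of the paper $\epsilon$ denotes this smaller value.
It still satisfies $1/\epsilon\lesssim\delta^{-2}$.

\section{Proof of Theorem 1}\label{app:all}

Put $\mu:=(1-\eta)/(1+\eta)$ and $m_{*}:=\lfloor(k+1)\mu\rfloor$.
We have
\begin{equation}
2^{-m}p_{m}=\Bigl(\frac{1+\eta}{2}\Bigr)^{k}\binom km\mu^{m}(1-\mu)^{k-m}.
\end{equation}
The binomial distribution on the right has a mode at $m_{*}$, so
\begin{equation}
d\,2^{m_{*}}/p_{m_{*}}\le(k+1)C^{k}.\label{eq:mode}
\end{equation}

The proof uses four lemmas.
First, we recall an elementary way of bounding a state by one of its marginals.

\begin{lemma}\label{lem:dom}
If $X\ge0$ acts on a system $AB$ and $\tau$ is an invertible density matrix on $B$, then $X\le\Tr_{B}[X]\otimes\tau^{-1}$.
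\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:dom})
Write $\tau=\sum_{i}\tau_{i}|i\rangle\langle i|$ and $|v\rangle=\sum_{i}|v_{i}\rangle|i\rangle$.
The triangle inequality and $\langle i|X|i\rangle\le\Tr_{B}X$ give $\|X^{1/2}v\|\le\sum_{i}\langle v_{i}|\Tr_{B}X|v_{i}\rangle^{1/2}$.
By the Cauchy-Schwarz inequality, the square of this sum is at most $\sum_{i}\tau_{i}^{-1}\langle v_{i}|\Tr_{B}X|v_{i}\rangle$.
$\blacksquare$

Second, we turn this bound into a probe.

\begin{lemma}\label{lem:cliffprobe}
Let $P$ have rank $D$, and let $m$ satisfy $p_{m}>0$ and $2\cdot4^{m}\le\epsilon D$.
Then the Clifford scheme has a probe for $P$ of cost $16D2^{m}/p_{m}$.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:cliffprobe})
Let $\omega:=P/D$, and for $|L|=m$ let $\tau_{L}:=(\omega_{L}+2^{-m}I)/2$.
Take $Q=I$ and
\begin{equation}
F:=p_{m}^{-1}P(\hat\rho_{\bar L}\otimes\tau_{L}^{-1})P
\end{equation}
if $|L|=m$, with $F:=0$ otherwise.
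Then $\E F$ is the average of $P(\rho_{\bar L}\otimes\tau_{L}^{-1})P$ over $|L|=m$.
Lemma~\ref{lem:dom} gives (P1), and $\Tr\tau_{L}^{-1}\le2\cdot4^{m}$ gives (P2).

Take $|a\rangle$ and $\{|b\rangle\}$ in the range of $P$ as before, and let $a_{L}$ be the reduction of $|a\rangle\langle a|$ to $L$.
We have $\langle a|\hat\rho_{\bar L}\otimes\tau_{L}^{-1}|b\rangle=\Tr[O_{b}\hat\rho_{\bar L}]$, where $O_{b}:=\Tr_{L}[(I\otimes\tau_{L}^{-1})|b\rangle\langle a|]$.
Expanding in a product basis gives
\begin{equation}
\sum_{b}\|O_{b}\|_{2}^{2}=D\Tr[a_{L}\tau_{L}^{-1}\omega_{L}\tau_{L}^{-1}]\le4D2^{m},
\end{equation}
because $\omega_{L}\le2\tau_{L}$ and $\tau_{L}^{-1}\le2^{m+1}I$.
Equation~(\ref{eq:cliff}) now yields $\|\E F^{2}\|\le16D2^{m}/p_{m}$.
As $F=PFP$, this implies (P3).
$\blacksquare$

Third, we compare different efficiencies.

\begin{lemma}\label{lem:thin}
For $\eta<\eta_{0}<1$, a trial of efficiency $\eta$ can be converted, with probability $(\eta/\eta_{0})^{k}$, into an exact sample of a trial of efficiency $\eta_{0}$.
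This holds for the Pauli scheme and for the Clifford scheme.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:thin})
Keep a trial with probability $\bigl[\frac{\eta(1-\eta_{0})}{\eta_{0}(1-\eta)}\bigr]^{|L|}\le1$.
A given set $L$ then occurs and is kept with probability $(\eta/\eta_{0})^{k}\eta_{0}^{k-|L|}(1-\eta_{0})^{|L|}$.
$\blacksquare$

Fourth, we prove the lower bound.
We combine a bound on the trace of the Fisher information with the van Trees inequality.
For perfect detectors this method was used in \cite{GM,NZ}.

\begin{lemma}\label{lem:lower}
Let $r$ be an integer with $1\le r\le\min\{d/2,10^{-4}\delta^{-2}\}$.
Suppose that a single-copy scheme with $N$ trials achieves $\HS\le\delta$ with probability at least $0.999$ on all states of rank $r$.
Then $N>r^{2}C^{k}$.
If it discards the incomplete trials, then $N>r^{2}(2/\eta)^{k}$.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:lower})
Let $\theta$ be a real $(d-r)\times r$ matrix with entries in $[-d^{-1/2},d^{-1/2}]$.
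It has $\nu=r(d-r)\ge rd/2$ entries, and $\|\theta\|_{2}^{2}\le r$.
Define
\begin{equation}
A:=\begin{pmatrix}I_{r}\\ \theta\end{pmatrix},\quad z:=\|A\|_{2}^{2}\in[r,2r],\quad\rho_{\theta}:=\frac{AA^{T}}{z}.
\end{equation}
The matrices $I_{r}/z$ and $\theta/z$ are blocks of $\rho_{\theta}$. Therefore
\begin{align}
\|\theta-\theta'\|_{2}&\le z\Bigl\|\frac\theta z-\frac{\theta'}{z'}\Bigr\|_{2}+z\sqrt r\,\Bigl|\frac1z-\frac1{z'}\Bigr|\notag\\
&\le4r\|\rho_{\theta}-\rho_{\theta'}\|_{2}.
\end{align}
Let $\rho_{\hat\theta}$ be a member of the family closest to the estimate.
On success $\|\rho_{\hat\theta}-\rho_{\theta}\|_{2}\le2\sqrt2\,\delta$, and in all cases $\|\hat\theta-\theta\|_{2}^{2}\le4r$.
Thus
\begin{equation}
\E\|\hat\theta-\theta\|_{2}^{2}\le128r^{2}\delta^{2}+0.004\,r<r/36.\label{eq:risk}
\end{equation}

Now condition on $L$, on the earlier data, and on the private randomness.
The POVM elements of the current trial have the form $M_{y}=M'_{y}\otimes I_{L}$, so $\sum_{y}\|M_{y}\|\le\sum_{y}\Tr M'_{y}=2^{|\bar L|}$.
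Outcome $y$ has probability $q_{y}/z$, where $q_{y}:=\Tr[A^{T}M_{y}A]$.
We have
\begin{equation}
\|\nabla_{\theta}q_{y}\|_{2}^{2}\le4\|M_{y}A\|_{2}^{2}\le4\|M_{y}\|q_{y}.
\end{equation}
The score is $\nabla q_{y}/q_{y}$ minus its mean.
The trace of the Fisher information is therefore at most
\begin{equation}
\frac1z\sum_{y:\,q_{y}>0}\frac{\|\nabla q_{y}\|_{2}^{2}}{q_{y}}\le\frac4r\,2^{|\bar L|}.
\end{equation}
The law of $L$ does not depend on $\theta$, and $\E2^{|\bar L|}=(1+\eta)^{k}$.
By the chain rule, the Fisher information $\mathcal I$ of all the data satisfies $\Tr\mathcal I\le4N(1+\eta)^{k}/r$.

Give the entries of $\theta$ independent prior densities $\sqrt d\cos^{2}(\pi\sqrt d\,x/2)$, each of Fisher information $\pi^{2}d$.
The van Trees inequality \cite{GL} states that the mean squared error under this prior is at least $\nu^{2}/(\E\Tr\mathcal I+\nu\pi^{2}d)$. Hence
\begin{equation}
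\E\|\hat\theta-\theta\|_{2}^{2}\ge r\Bigl(\frac{16N}{r^{2}C^{k}}+2\pi^{2}\Bigr)^{-1}.
\end{equation}
For $N\le r^{2}C^{k}$ this exceeds $r/36$, contradicting Eq.~(\ref{eq:risk}).
If the incomplete trials are discarded, only $L=\emptyset$ contributes to $\mathcal I$.
Then $(1+\eta)^{k}$ is replaced by $(2\eta)^{k}$, and $C$ by $2/\eta$.
$\blacksquare$

We can now assemble the proof.

\noindent\textbf{Proof} (Theorem~\ref{thm:all})
Assume first that $\eta\ge1/3$, so that $\mu\le1/2$.
Put $C':=\max\{1/\eta,2^{2\mu-1}C\}$.
Then $C/2\le C'\le C$, and $C'<C$ if $\eta>1/3$.
Take $D_{*}=2/\epsilon$.
For $D>D_{*}$, apply Lemma~\ref{lem:cliffprobe} with
\begin{equation}
m=\min\bigl\{m_{*},\lfloor\tfrac12\log_{2}(\epsilon D/2)\rfloor\bigr\}.
\end{equation}
If $m=m_{*}$, the cost is at most $16(k+1)C^{k}$ by Eq.~(\ref{eq:mode}).
Otherwise $D\le8\cdot4^{m}/\epsilon$, and the cost is at most $128\epsilon^{-1}8^{m}/p_{m}$.
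The sequence $8^{m}/p_{m}$ is log-convex, so on $0\le m\le m_{*}$ it is largest at an endpoint.
Equation~(\ref{eq:mode}) and $4^{m_{*}}\le2\cdot4^{\mu k}$ then give
\begin{equation}
\frac{8^{m}}{p_{m}}\le\max\Bigl\{\eta^{-k},\frac{8^{m_{*}}}{p_{m_{*}}}\Bigr\}\le2(k+1)C'^{k}.
\end{equation}
With $v=4$, the left side of Eq.~(\ref{eq:last}) is at most $8C'^{k}/\epsilon$.
Lemma~\ref{lem:SE} yields
\begin{equation}
\Nall\lesssim C^{k}\delta^{-4}+C'^{k}\delta^{-6}.
\end{equation}
This proves both upper bounds for $\eta\ge1/3$, with $\beta(\eta):=\frac12\log_{2}(C/C')\le\frac12$.
For $\eta<1/3$ we use Lemma~\ref{lem:thin} with $\eta_{0}=1/3$, where the rate is $3$.
By Markov's inequality, enough trials are kept, except with an arbitrarily small constant probability, once their total number is multiplied by $c(3\eta)^{-k}$.
The resulting rate is $1/\eta$.

For the lower bounds, Lemma~\ref{lem:lower} with $r=1$ gives $C^{k}$ for pure states, and $(2/\eta)^{k}$ under post-selection.
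If $\delta\ge2^{-k/2}$ we may take $r=\lfloor10^{-4}\delta^{-2}\rfloor$, which gives
\begin{equation}
\Nall\ge c\,C^{k}\delta^{-4}.\label{eq:lowersharp}
\end{equation}
Finally, the GHZ states $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ are at distance $\HS=1$ and have the same reductions to every proper subset of the qubits.
Their data can be coupled to agree unless a complete trial occurs.
Distinguishing them with error at most $0.001$ thus requires $N\eta^{k}\ge0.998$.
$\blacksquare$

\section{Proof of Theorem 2}\label{app:pauli}

We need three more lemmas.
The first replaces Eq.~(\ref{eq:cliff}).
It is important that its constant $V:=1+1/\sqrt2$ is smaller than $2$.

\begin{lemma}\label{lem:moment}
For ideal random Pauli measurements on any state of $w$ qubits, and for any matrix $O$, we have $\E|\Tr[O\hat\rho]|^{2}\le V^{w}\|O\|_{2}^{2}$.
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:moment})
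Measure the qubits in order.
Put $O_{0}:=O$ and $O_{j}:=\Tr_{j}[(\hat\rho_{j}\otimes I)O_{j-1}]$, so that $O_{w}=\Tr[O\hat\rho]$.
Condition on the first $j-1$ settings and outcomes, and let $(r_{1},r_{2},r_{3})$ be the conditional Bloch vector of qubit $j$.
Write $O_{j-1}=I\otimes A_{0}+\sum_{a}\sigma_{a}\otimes A_{a}$, and put $x:=\|A_{0}\|_{2}$ and $y:=(\sum_{a}\|A_{a}\|_{2}^{2})^{1/2}$.
Then $O_{j}=A_{0}\pm3A_{a}$ with probability $(1\pm r_{a})/6$, and
\begin{align}
\E\|O_{j}\|_{2}^{2}&=x^{2}+3y^{2}+2\sum_{a}r_{a}\operatorname{Re}\Tr[A_{0}^{\dagger}A_{a}]\notag\\
&\le x^{2}+3y^{2}+2xy\le(2+\sqrt2)(x^{2}+y^{2}).
\end{align}
The last expression equals $V\|O_{j-1}\|_{2}^{2}$.
$\blacksquare$

The second lemma limits the entropy deficit that Pauli measurements can concentrate in a random window.
Let $\Ent$ denote the von Neumann entropy in bits.
For a $k$-qubit state $\omega$ and a set $W$ of qubits, let $Y_{\bar W}$ be the settings and outcomes of ideal random Pauli measurements on the other qubits.

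\begin{lemma}\label{lem:entropy}
Let $\Gamma:=k-\Ent(\omega)$ and $1\le w\le k$. Then
\begin{equation}
\phi_{w}:=\avg_{|W|=w}\bigl[w-\Ent(W|Y_{\bar W})\bigr]\le\frac{2w}{k+w}\,\Gamma .
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:entropy})
Let $\alpha_{w}$ be the average of
\begin{equation}
\alpha(W,i):=1-\Ent(i\,|\,W\setminus i,\,Y_{\bar W})
\end{equation}
over $|W|=w$ and $i\in W$.
Measuring a qubit of $W\setminus i$ cannot decrease this conditional entropy, so $\alpha_{w}$ is nondecreasing in $w$.
The chain rule and strong subadditivity give $\Ent(W|Y_{\bar W})\ge\sum_{i\in W}\Ent(i|W\setminus i,Y_{\bar W})$.
Hence $\phi_{w}\le w\alpha_{w}$.

Fix $W$ and $i$, and abbreviate $W'=W\setminus i$ and $Y=Y_{\bar W}$.
Let $X_{a}$ be the outcome of measuring $\sigma_{a}$ on qubit $i$.
The uncertainty relation with quantum memory \cite{Berta} states that, for $a\ne b$,
\begin{equation}
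\Ent(X_{a}|W'Y)+\Ent(X_{b}|W'Y)\ge1+\Ent(i|W'Y).
\end{equation}
The average of $\Ent(X_{a}|W'Y)$ over $a$ is thus at least $1-\alpha(W,i)/2$.
We also have
\begin{equation}
\Ent(W'|X_{a}Y)=\Ent(W'|Y)+\Ent(X_{a}|W'Y)-\Ent(X_{a}|Y)
\end{equation}
and $\Ent(X_{a}|Y)\le1$.
Averaging over $a$ gives
\begin{align}
\Ent(W'|Y_{\overline{W'}})&\ge\Ent(W'|Y)-\alpha(W,i)/2\notag\\
&=\Ent(W|Y)-1+\alpha(W,i)/2 .
\end{align}
Averaging over $W$ and $i$, we obtain $\phi_{w}-\phi_{w-1}\ge\alpha_{w}/2$.
Summing over the sizes $w+1,\dots,k$ yields
\begin{equation}
\Gamma=\phi_{k}\ge\phi_{w}+\frac{k-w}{2}\,\alpha_{w}\ge\frac{k+w}{2w}\,\phi_{w}.
\end{equation}
$\blacksquare$

The third lemma constructs the probe.
Its window contains $m$ lost qubits and $u$ detected qubits, and $t$ of the detected qubits are ignored at a time.

\begin{lemma}\label{lem:pauliprobe}
Let $P$ have rank $D=2^{k-\Gamma}$.
Let $m$, $u$, $t$ be integers with $p_{m}>0$, $u\ge1$, $0\le t\le u$, and $w:=m+u\le k$.
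Put $h:=\frac{2w}{k+w}\Gamma+2$, and suppose that
\begin{equation}
2^{h+2m+2t-w}\le\epsilon.\label{eq:tracecond}
\end{equation}
Then the Pauli scheme has a probe for $P$ of cost
\begin{equation}
R=(k+1)^{2}\,4^{h}\,\frac{D2^{m}}{p_{m}}\exp\Bigl[\frac{(u-3t)^{2}}{4u}\Bigr].\label{eq:costA}
\end{equation}
If $m=t=0$, we may instead take
\begin{equation}
R=D2^{w}\eta^{-k}.\label{eq:costB}
\end{equation}
\end{lemma}
\textbf{Proof} (Lemma~\ref{lem:pauliprobe})
\emph{Construction of $Q$.}
Let $\omega:=P/D$, so that $k-\Ent(\omega)=\Gamma$.
For $|W|=w$, let $|y\rangle$ range over the $6^{k-w}$ products of Pauli eigenvectors on $\bar W$.
These satisfy $\sum_{y}3^{w-k}|y\rangle\langle y|=I$.
Write $\langle y|\omega|y\rangle=g_{y}\omega_{y}$, where $g_{y}\ge0$ and $\omega_{y}$ is a density matrix on $W$.
From now on, sums over $y$ include only the terms with $g_{y}>0$.
Let $Q_{y}$ be the spectral projector of $\omega_{y}$ for $[0,2^{h-w}]$, and put $\tilde\omega_{y}:=Q_{y}\omega_{y}$.
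Define
\begin{equation}
q(W,y):=\binom kw^{-1}3^{w-k}g_{y},\quad A_{W,y}:=\frac{|y\rangle\langle y|\otimes Q_{y}}{g_{y}}.
\end{equation}
Then $q$ is a probability distribution, and $Q:=\E_{q}A_{W,y}$ satisfies $0\le Q\le I$.

To bound $\Tr[PQ]$, draw $(W,y)$ from $q$.
Then draw an eigenvector of $\omega_{y}$ with probability equal to its eigenvalue $e_{y}$, and put $\xi:=\log_{2}(2^{w}e_{y})$.
We have $\Tr[\omega Q]=\Pr[\xi\le h]$.
Lemma~\ref{lem:entropy} gives $\E\xi=\phi_{w}\le h-2$.
The negative part of $\xi$ has expectation at most $\max_{0<x\le1}(-x\log_{2}x)<1$.
The positive part therefore has expectation at most $h-1$.
Markov's inequality gives $\Tr[\omega Q]\ge1/h\ge\kappa$, as required.

\emph{Construction of $F$.}
If $|L|\ne m$, put $F:=0$.
Otherwise choose $W\supseteq L$ uniformly with $|W|=w$, put $U:=W\setminus L$, and let $y$ be the data observed on $\bar W$.
Conditionally on $|L|=m$, the set $W$ is uniformly distributed.
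For $0\le j\le u$ define
\begin{equation}
f_{j}:=2^{j}\avg_{B\subseteq U,\,|B|=j}\hat\rho_{U\setminus B}\otimes I_{B},
\end{equation}
and put $f:=2^{m}f_{t}\otimes I_{L}$.
We set $F:=0$ if $g_{y}=0$, and otherwise
\begin{equation}
F:=\frac{1}{p_{m}g_{y}}\,P\bigl(|y\rangle\langle y|\otimes Q_{y}fQ_{y}\bigr)P .
\end{equation}
Since $\langle y|P|y\rangle=Dg_{y}\omega_{y}$, the matrix $F$ has the same nonzero eigenvalues as
\begin{equation}
(D/p_{m})\,\tilde\omega_{y}^{1/2}f\,\tilde\omega_{y}^{1/2}.\label{eq:spec}
\end{equation}

\emph{Properties (P1) and (P2).}
Given $W$ and $L$, the expectation of $f$ times the indicator of $y$ is $3^{w-k}\mathcal N(\langle y|\rho|y\rangle)$, where
\begin{equation}
\mathcal N(X):=2^{m+t}\avg_{B\subseteq U,\,|B|=t}\Tr_{B\cup L}[X]\otimes I_{B\cup L}.
\end{equation}
For $X\ge0$ we have $\Tr\mathcal N(X)=4^{m+t}\Tr X$.
Lemma~\ref{lem:dom} with completely mixed $\tau$ gives $\mathcal N(X)\ge X$.
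Consequently
\begin{equation}
\E F\ge P\,\E_{q}[A_{W,y}\,\rho\,A_{W,y}]\,P\ge PQ\rho QP .
\end{equation}
The second step uses $\E_{q}[(A_{W,y}-Q)\rho(A_{W,y}-Q)]\ge0$.
This proves (P1).
By Eq.~(\ref{eq:spec}) and $\tilde\omega_{y}\le2^{h-w}I$,
\begin{align}
\Tr\E F&=D\avg_{W,L}\sum_{y}3^{w-k}\Tr[\tilde\omega_{y}\,\mathcal N(\langle y|\rho|y\rangle)]\notag\\
&\le D\,2^{h-w}4^{m+t},
\end{align}
and Eq.~(\ref{eq:tracecond}) gives (P2).

\emph{Property (P3).}
Write $\hat\rho_{i}=(I+3Z_{i})/2$, where $Z_{i}:=2|y_{i}\rangle\langle y_{i}|-I$.
With $x:=t/u$ we have
\begin{multline}
\sum_{j=0}^{u}\binom uj x^{j}(1-x)^{u-j}f_{j}\\
=\bigotimes_{i\in U}\Bigl[\frac{1+3x}{2}\,I+\frac{3(1-x)}{2}\,Z_{i}\Bigr].
\end{multline}
Each factor on the right has squared Frobenius norm $4+(1-3x)^{2}$.
The products of distinct $Z_{i}$ are mutually orthogonal, and every $f_{j}$ is a nonnegative combination of them.
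The binomial weight of $j=t$ is the largest one, so it is at least $1/(u+1)$.
Comparing coefficients, we obtain
\begin{align}
\|f\|_{2}^{2}=8^{m}\|f_{t}\|_{2}^{2}&\le8^{m}(u+1)^{2}\bigl[4+(1-3x)^{2}\bigr]^{u}\notag\\
&\le(k+1)^{2}\,2^{m}4^{w}e^{(u-3t)^{2}/(4u)}.
\end{align}
Put $b:=(k+1)^{2}4^{h}2^{m}e^{(u-3t)^{2}/(4u)}\ge1$.
Equation~(\ref{eq:spec}) shows that $\Tr F^{2}\le(D/p_{m})^{2}b$ for every outcome.
Moreover $F\ne0$ has probability at most $p_{m}$.
With $R=Db/p_{m}$ we therefore have $\Tr\E F^{2}\le RD$ and $\|F\|\le R$.
This proves Eq.~(\ref{eq:costA}).

If $m=t=0$, then $f=\hat\rho_{W}$ and $\|f\|=2^{w}$, so $\|F\|\le D2^{w}\eta^{-k}$.
Write $\tilde\omega_{y}=\sum_{i}e_{i}|i\rangle\langle i|$.
Conditionally on $L=\emptyset$, $W$, and $y$, Lemma~\ref{lem:moment} gives
\begin{equation}
\E\Tr[\tilde\omega_{y}f\tilde\omega_{y}f]=\sum_{i,j}e_{i}e_{j}\,\E|\langle i|f|j\rangle|^{2}\le V^{w}\le2^{w}.
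\end{equation}
Hence $\Tr\E F^{2}\le D^{2}2^{w}\eta^{-k}$, which proves Eq.~(\ref{eq:costB}).
$\blacksquare$

It remains to choose the parameters.

\noindent\textbf{Proof} (Theorem~\ref{thm:pauli})
Let $\eta\ge7/8$. Then $\mu\le1/15$ and
\begin{equation}
\eta C\ge28/15>2^{9/10}>2^{1/8}V.\label{eq:numbers}
\end{equation}
The last three numbers are $1.8666\ldots$, $1.8660\ldots$, and $1.8616\ldots$.
We apply Lemma~\ref{lem:SE} with $v=V^{k}$.
If $k$ is below any fixed absolute constant, the choice $D_{*}=d$ gives a bounded $R$ and proves the claim.
We may thus assume that $k$ is large.
Since $\delta\ge2^{-k/500}$, we then have $\epsilon\ge2^{-k/200}$.

Take $D_{*}=2^{k/8}$.
By Eq.~(\ref{eq:numbers}), the left side of Eq.~(\ref{eq:last}) is at most $C^{k}$.
We must find probes of cost $\lesssim C^{k}$ for all $0\le\Gamma<7k/8$.

\emph{Case 1: $\Gamma\le k/8$.}
Choose
\begin{equation}
m=m_{*},\quad w=\Bigl\lfloor\frac{2k}{7}\Bigr\rfloor,\quad t=\Bigl\lfloor\frac u3-\frac{2\Gamma}{9}\Bigr\rfloor,
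\end{equation}
with $u=w-m$.
Since $m\le(k+1)/15$, we have $u\ge k/5$ and $t\ge0$ for large $k$.
Also $h\le4\Gamma/9+2$, so
\begin{equation}
h+2m+2t-w\le2+\frac{4m-w}{3}\le3-\frac{2k}{315}.
\end{equation}
This implies Eq.~(\ref{eq:tracecond}) for large $k$.
Next, $0\le u-3t\le2\Gamma/3+3$ and $\Gamma/u\le5/8<\ln2$. Hence
\begin{equation}
\frac{(u-3t)^{2}}{4u}\le\frac{\Gamma^{2}}{9u}+3\le\frac{\Gamma\ln2}{9}+3 .
\end{equation}
Equations (\ref{eq:costA}) and (\ref{eq:mode}) now give
\begin{equation}
R\lesssim2^{8\Gamma/9}\cdot2^{-\Gamma}C^{k}\cdot2^{\Gamma/9}=C^{k}.
\end{equation}

\emph{Case 2: $k/8<\Gamma<7k/8$.}
Choose $m=t=0$ and $w=\lceil\Gamma-k/10\rceil$.
With $\gamma:=\Gamma/k$,
\begin{align}
w-h+2&=w\Bigl(1-\frac{2\Gamma}{k+w}\Bigr)\notag\\
&\ge k\,\frac{(\gamma-0.1)(0.9-\gamma)}{0.9+\gamma}>\frac{k}{100}.
\end{align}
Here the numerator is at least $0.025\times0.775$ and the denominator is at most $1.775$.
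So Eq.~(\ref{eq:tracecond}) holds for large $k$.
Equations (\ref{eq:costB}) and (\ref{eq:numbers}) give $R\le2\cdot2^{9k/10}\eta^{-k}\le2C^{k}$.

Lemma~\ref{lem:SE} now proves the upper bound in Eq.~(\ref{eq:pauli}), and Eq.~(\ref{eq:lowersharp}) is the lower bound.
For $\eta<7/8$ we use Lemma~\ref{lem:thin} with $\eta_{0}=7/8$, as in the proof of Theorem~\ref{thm:all}.
The resulting rate is $\frac{7}{8\eta}\cdot\frac{32}{15}=\frac{28}{15\eta}$.

For the lower bound in Eq.~(\ref{eq:paulilow}), the term $C^{k}$ comes from Lemma~\ref{lem:lower}.
The two GHZ states give the same outcome distribution unless every qubit is detected and no setting is $\sigma_{3}$.
That event has probability $(2\eta/3)^{k}$, and therefore $\NP\ge0.998\,(3/(2\eta))^{k}$.
$\blacksquare$

\end{document}
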